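# When Is Pre-training Needed to Discover a Good Subnetwork?

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy forward selection prunes a two-layer network of width $N$ by choosing $k$ neurons one at a time. For $m$ training points and $N\gtrsim m^4$, Wolfe et al. bound the resulting training loss by $O(\sqrt N\log k/k)$, provided the dense network is first pre-trained for order $\log k$ steps. We prove that in the same setting the loss is $O(m^2/k^2)$ after any number of steps, including none. This rate does not depend on the width and is optimal, up to logarithmic factors, among all forward selection rules. Pre-training becomes necessary when the network is narrower or its initialization is smaller. For this case we give a threshold that is independent of $k$ and logarithmic in $m$, and a lower bound that matches its leading constant. We also show that fixing $k$ in advance makes the loss decay exponentially, down to an explicit floor, without reweighting.

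## 1 Introduction

Pruning usually starts from a trained dense network, and training that network is a large part of its cost. Experiments on lottery tickets [4] and early-bird tickets [5] suggest that this training can be cut short. Wolfe, Liao, Wang, Kim and Kyrillidis [1] studied the question for the greedy forward selection algorithm of Ye et al. [2]. Let $\mathcal L_{k,t}$ be the loss after $t$ steps of gradient descent (GD) and $k$ selections. Their main theorem is

$$\mathcal L_{k,t}\le O\!\left(\frac{\sqrt N\log k}{k}\right)+(1-C\eta N\lambda^2)^t\,\mathcal L^{\rm dense}_0. \tag{1}$$

Here $\eta$ is the step size and $\lambda$ is the smallest normalized singular value of the initial features. For labels of unit norm, (1) requires $N=\Omega(m^4/\lambda^8)$. The proof ([1, Lemma 3]) initializes the output weights with standard deviation

$$\omega_b=m^{-1/2}N^{-3/4}. \tag{2}$$

Balancing the two terms of (1) gives a sufficient pre-training time proportional to $\log k$. It leaves open whether that time is necessary.

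In this paper we show that *the pre-training threshold is set by the initialization scale and does not grow with the size of the subnetwork.*

- In the setting of (1), $\mathcal L_{k,t}=O\big(m^2/(\lambda^4k^2)\big)$ for every $t\ge0$. With a suitable initialization, the bound at $t=0$ needs only a width nearly linear in $m$ (Theorem 1).
- For smaller initializations, a $k^{-2}$ rate holds beyond an explicit time $t^\star$ (Theorem 2).
- If $k$ is known in advance, $O\big((m/\lambda^2)\log(2/\epsilon)\big)$ selections give loss $\epsilon$ in the setting of (1), for all $\epsilon\in[\log N/\sqrt N,1]$ (Theorem 3).
- On a family of instances with orthonormal inputs, the rate is tight up to $\log^2N$ and the threshold is tight up to a factor $1+o(1)$ (Theorem 4 and Corollary 1).

The exponent $k^{-2}$ was obtained in [2], even without training, for sufficiently wide networks under an interior-point assumption. We make no such assumption. Our contributions are the explicit width, the dependence on the data, the threshold, and the lower bounds.

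**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_N=\|u\|/\sqrt N$ for $u\in\mathbb R^N$, $L=\log N$, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes absolute constants that may change between lines. "With high probability" means with probability at least $1-C/N$. Each such event covers all the stated values of $t$ and $k$ and all ways of breaking ties.

**Network Parameterization.** As in [1], a multiset $\mathcal S$ of neurons from $[N]=\{1,\dots,N\}$ defines the subnetwork

$$f_{\mathcal S}(x)=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}Nb_i\,\sigma_+(a_i^\top x).$$

The dense network is $f_{[N]}$.

**Assumption 1** (Neural Network). The activation is differentiable, with $|\sigma_+|\le1$ and $|\sigma_+'|\le\delta$ for some $\delta\ge1$. The initial weights $b_{i,0}\sim\mathcal N(0,\omega_b^2)$, with $\omega_b>0$, are independent of each other and of the $a_{i,0}$.

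Our upper bounds hold for any fixed $a_{1,0},\dots,a_{N,0}$, so we condition on these vectors.

**The Dataset.** The training points are $(x_j,y_j)\in\mathbb R^d\times\mathbb R$ for $j\in[m]$, and the loss is $\frac12\sum_j(f(x_j)-y_j)^2$. Pre-training is GD with step size $\eta$ on both layers of the dense network.

**Assumption 2** (Data). We have $\|x_j\|\le1$ for all $j$, and $y=(y_1,\dots,y_m)$ satisfies $\|y\|\le1$.

Let $\psi_{i,t}=(\sigma_+(a_{i,t}^\top x_j))_{j\le m}$ and $\psi_i=\psi_{i,0}$, so that $\|\psi_{i,t}\|\le\sqrt m$. Let $\Psi\in\mathbb R^{N\times m}$ have rows $\psi_i^\top$. Put $K=\Psi^\top\Psi/N$ and let $\lambda^2\le1$ be its smallest eigenvalue. Define

$$h=\eta N,\qquad s=N\omega_b,\qquad \rho=\max\{1,\ \omega_b\sqrt{mNL}\}.$$

Thus $s$ is the initial scale of a neuron, and $\rho$ measures the initial residual. Under (2), $s=N^{1/4}/\sqrt m$ and $\rho=1$.

**Assumption 3** (Width and Step Size). We have $\lambda>0$, $0<h\le1/\|K\|$, and, for a sufficiently large absolute constant $C_0$,

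$$N\ge C_0\,m\left(\frac{\delta^2\rho^2}{\lambda^4}+\frac{L^3}{\lambda^2}\right).$$

We will use the two small quantities $\beta=\delta^2\rho^2m/(N\lambda^4)$ and $\chi=\sqrt{m/(N\lambda^2)}$. Assumption 3 gives $\beta\le1/C_0$ and $\chi^2L^3\le1/C_0$. Consequently,

$$\chi s\sqrt L=\frac{\omega_b\sqrt{mNL}}{\lambda}\le\frac\rho\lambda\le\max\left\{\frac1\lambda,\frac s{\sqrt{C_0}}\right\}. \tag{3}$$

## 2 Pruning by greedy forward selection

Set $c_{i,t}=Nb_{i,t}$. The output of neuron $i$ on the dataset is $\Phi_{i,t}=c_{i,t}\psi_{i,t}$. The dense network has output $\hat y_t=\frac1N\sum_i\Phi_{i,t}$, residual $e_t=\hat y_t-y$, and loss $\mathcal L_t^{\rm dense}=\frac12\|e_t\|^2$. We drop $t$ when the weights are fixed.

> **Algorithm 1: Greedy Forward Selection** [2]
>
> Set $z_0=0$. For $k=1,2,\dots$, choose $i_k\in\arg\min_{i\in[N]}\big\|\frac1k(z_{k-1}+\Phi_i)-y\big\|$ and set $z_k=z_{k-1}+\Phi_{i_k}$.

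In terms of the accumulated error $r_k=z_k-ky$, the algorithm satisfies

$$\|r_k\|=\min_i\|r_{k-1}+\Phi_i-y\|,\qquad \mathcal L_{k,t}=\frac{\|r_k\|^2}{2k^2}. \tag{4}$$

The factor $\sqrt N$ in (1) bounds the squared diameter of the convex hull of all the $\Phi_i$. By (4), however, each greedy step is at least as good as a step restricted to any subfamily of neurons. We will exploit this by comparing with neurons whose output weights are small.

## 3 When do we need pre-training?

We start with a deterministic lemma. Part (i) is the Maurey–Jones–Barron averaging argument [6]. Part (ii) adapts the interior-point argument of [7, 8, 2].

**Lemma 1.** *Fix the weights and run Algorithm 1.*

*(i) With $V=\frac1N\sum_i\|\Phi_i\|^2$, we have $\|r_k\|\le k\|\hat y-y\|+\sqrt{kV}$.*

*(ii) Suppose that for every unit vector $v$ there is a probability vector $p$ on $[N]$ with*

$$\sum_ip_i\langle v,\Phi_i-y\rangle\ge\gamma>0,\qquad \sum_ip_i\|\Phi_i-y\|^2\le D^2.$$

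*Then $\|r_k\|\le\min\{D\sqrt k,\ D^2/\gamma\}$.*

*Proof.* (i) Bounding the minimum in (4) by a uniform average gives $\|r_k\|^2\le\|r_{k-1}+\hat y-y\|^2+V$. The claim follows by induction.

(ii) Take $v=-r_{k-1}/\|r_{k-1}\|$, or any unit vector if $r_{k-1}=0$. Averaging with the corresponding $p$ gives

$$\|r_k\|^2\le\|r_{k-1}\|^2-2\gamma\|r_{k-1}\|+D^2.$$

Hence $\|r_k\|^2\le kD^2$. By Cauchy–Schwarz, $\gamma\le D$. The convex function $R\mapsto R^2-2\gamma R+D^2$ is therefore at most $D^4/\gamma^2$ at both ends of $[0,D^2/\gamma]$, and so on the whole interval. Induction gives the second bound. ∎

Assumptions 1–3 are in force for the rest of this section.

### 3.1 Bounding the Movement of the Neurons

Define

$$G_t=h\sum_{n<t}(I-hK)^n,\qquad \mu_t=\Psi G_ty.$$

The vector $\mu_t$ does not depend on the random output weights. Since $G_t$ commutes with $K$ and $0\preceq G_t\preceq K^{-1}$,

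$$\mu_0=0,\qquad\|\mu_t\|_N\le1/\lambda,\qquad\|\mu_t\|_\infty\le\sum_{n\ge0}\|\mu_{n+1}-\mu_n\|_\infty\le\sqrt m/\lambda^2. \tag{5}$$

The next lemma shows that pre-training shifts each $c_{i,0}$ by approximately $\mu_{t,i}$. Put

$$q=1-(1-10\beta)h\lambda^2,\quad S=\frac{6\rho}{\lambda^2},\quad \varepsilon=\frac{18\beta\lambda^2}{\sqrt N},\quad \Delta=720\chi(s\sqrt L+\beta\rho).$$

**Lemma 2.** *With high probability, $\|c_0\|_\infty\le2s\sqrt L$, $\|e_0\|\le1+2\omega_b\sqrt{mNL}\le3\rho$, and the following hold for all $t\ge0$.*

*(a) $\|e_t\|\le q^t\|e_0\|$ and $\max_i\|\psi_{i,t}-\psi_i\|\le\varepsilon$.*

*(b) $c_t=c_0+\Psi w_t+u_t$, where $\|w_t\|\le S$ and $\|u_t\|_\infty\le\varepsilon S$.*

*(c) $\|c_t-c_0-\mu_t\|_\infty\le\Delta$ and $\|c_t\|_N\le6s+4\rho/\lambda$.*

Part (a) uses the usual induction for over-parameterized networks [9, 10], while (c) requires a coordinatewise comparison with the linear dynamics. The proof is in Appendix A.

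### 3.2 Finding Useful Neurons in Every Direction

Call a time $t$ *admissible* if $\|\mu_t\|_\infty\le s$. By (5), the time $t=0$ is always admissible, and every time is admissible when $s\ge\sqrt m/\lambda^2$.

**Lemma 3.** *With high probability, for every admissible $t$, every $\tau\in[\Delta,s]$ and every unit vector $v$, there is a neuron $i$ with*

$$\langle v,\Phi_{i,t}\rangle\ge\tau\lambda/10,\qquad\|\Phi_{i,t}\|\le6\tau\sqrt m. \tag{6}$$

*Moreover, there are at least $\lambda^2\tau/(Cm\omega_bL)$ such neurons.*

A direction may correlate with only a few neurons. In that case the correlations must be large, so a coarse net suffices for the union bound. We construct the nets by the perceptron argument of Zhang [11].

*Proof.* **Levels.** Consider the levels $\theta=2^{j-1}\lambda\le\sqrt m$ with $j\ge0$. There are at most $L$ of them. For a unit vector $v$ we have $\sum_i\langle v,\psi_i\rangle^2\ge N\lambda^2$, and the terms with $|\langle v,\psi_i\rangle|<\lambda/2$ contribute at most $N\lambda^2/4$. Hence for some level $\theta$, at least

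$$n_\theta=\frac{N\lambda^2}{6\theta^2L}$$

indices satisfy $\theta\le|\langle v,\psi_i\rangle|<2\theta$.

**A net of directions.** Start from $v'=0$. While some $i$ has $|\langle v-v',\psi_i\rangle|>\theta/4$, add $\pm\frac\theta{4m}\psi_i$ to $v'$, using the sign of that inner product. Each update lowers $\|v-v'\|^2$ by at least $\theta^2/(16m)$. The procedure therefore stops within $16m/\theta^2$ updates, with $\|\Psi(v-v')\|_\infty\le\theta/4$. The set $\mathcal V_\theta$ of possible outputs has size at most $(2N+1)^{16m/\theta^2}\le e^{32mL/\theta^2}$.

**Nets of times and scales.** Scan the admissible times in order. Keep $t=0$, and keep a later time whenever its $\mu_t$ is more than $\Delta$ in $\ell_\infty$ from that of the last time kept. By (5) and $\Delta\ge\chi\beta$, at most $1+\sqrt m/(\lambda^2\Delta)\le N^2$ times are kept. We also use the scales $\tau'=2^j\Delta\in[\Delta,s]$, of which there are at most $N$. None of these nets depends on $c_0$.

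**Union bound.** Fix a level $\theta$, a kept time $t'$, a scale $\tau'$, and a vector $v'\in\mathcal V_\theta$ for which

$$J=\{i:|\langle v',\psi_i\rangle|\ge3\theta/4\}$$

has at least $n_\theta$ elements. Let $\varsigma_i$ be the sign of $\langle v',\psi_i\rangle$. Call $i\in J$ a *hit* if $\varsigma_i(c_{i,0}+\mu_{t',i})\in[3\tau',4\tau']$.

A hit asks that $c_{i,0}\sim\mathcal N(0,s^2)$ lie in a fixed interval of length $\tau'$ inside $[-5s,5s]$. Hits are thus independent, each with probability at least $\varphi\tau'/s$, where $\varphi$ is the standard normal density at $5$. By Chernoff's bound there are at least $\varphi n_\theta\tau'/(2s)$ hits, except with probability $\exp(-\varphi n_\theta\tau'/(8s))$. Since $\tau'/s\ge\chi\sqrt L$,

$$\frac{n_\theta\tau'}s\ge\frac m{6\theta^2\chi\sqrt L}\ge\frac{\sqrt{C_0}\,mL}{6\theta^2}.$$

As $m/\theta^2\ge1$, there are at most $e^{35mL/\theta^2}$ triples $(v',t',\tau')$. For large $C_0$, the total failure probability is at most $N^{-2}$ per level.

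**Conclusion.** Given $(t,\tau,v)$, choose $\theta$ and $v'$ as above, so that $|J|\ge n_\theta$. Choose a kept time $t'$ with $\|\mu_t-\mu_{t'}\|_\infty\le\Delta$ and a scale $\tau'\in(\tau/2,\tau]$. By Lemma 2, every hit satisfies

$$\varsigma_ic_{i,t}\in[3\tau'-2\Delta,\,4\tau'+2\Delta]\subseteq[\tau/2,6\tau],\qquad \varsigma_i\langle v,\psi_{i,t}\rangle\ge\theta/2-\varepsilon\ge\lambda/5.$$

This gives (6). The count follows from $\theta^2\le m$. ∎

When $s$ is small, pre-training can dominate the random initialization. The initialization still keeps the neurons spread around the dense output. To measure this spread, define

$$A(v)=\frac1N\sum_i|\langle v,\psi_i\rangle|,\qquad\kappa=\min_{v\ne0}\frac{A(v)}{\|\Psi v\|_N}.$$

Since $\|\Psi v\|_N^2\le A(v)\|\Psi v\|_\infty$, we always have $\lambda/\sqrt m\le\kappa\le1$. For unit $v$, $A(v)\ge\kappa\lambda$.

**Lemma 4.** *Suppose that*

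$$N\kappa^2\ge C_0mL+s^{-2}. \tag{7}$$

*With high probability, for all $t\ge0$ and all unit vectors $v$,*

$$\frac1N\sum_i|\langle v,\Phi_{i,t}-\hat y_t\rangle|\ge\frac{s\kappa\lambda}4.$$

*Proof.* Since $\rho^2/s^2=\max\{s^{-2},mL/N\}$, condition (7) gives $\rho/\sqrt N\le s\kappa$. Let $g=c_0/s$, a standard Gaussian vector. For $\|v\|=1$, $\|w\|\le N$ and $|z|\le N$, define

$$H(v,w,z)=\frac1N\sum_i\big|(g_i+\langle w,\psi_i\rangle)\langle v,\psi_i\rangle-z\big|-\frac12A(v).$$

Shifting a centered Gaussian cannot decrease its expected absolute value, so $\mathbb EH\ge(\sqrt{2/\pi}-\frac12)A(v)$. As a function of $g$, $H$ has Lipschitz constant at most $\|\Psi v\|/N\le A(v)/(\kappa\sqrt N)$. Gaussian concentration gives $\Pr(H<0)\le e^{-N\kappa^2/25}$ for fixed $(v,w,z)$.

On the event $\|g\|_\infty\le2\sqrt L$, the function $H$ is $N^2$-Lipschitz in $(v,w,z)$. Its domain has an $N^{-4}$-net with at most $N^{18m}$ points. By (7) and a union bound, with high probability $H\ge-N^{-2}\ge-A(v)/N$ on the whole domain.

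By Lemma 2, the point $(v,\ w_t/s,\ \langle v,\hat y_t\rangle/s)$ lies in this domain. The same lemma gives

$$\frac1N\sum_i\big|\langle v,\Phi_{i,t}\rangle-(c_{i,0}+\langle w_t,\psi_i\rangle)\langle v,\psi_i\rangle\big|\le\varepsilon SA(v)+\varepsilon\|c_t\|_N.$$

Here $\varepsilon S=108\beta\rho/\sqrt N\le108\beta s$, and $\varepsilon\|c_t\|_N\le18\beta\lambda(6s+4\rho)/\sqrt N\le180\beta s\kappa\lambda$. The average in the statement is therefore at least $(\frac12-\frac1N-288\beta)sA(v)\ge s\kappa\lambda/4$. ∎

### 3.3 Connecting with the Loss of the Pruned Network

**Theorem 1** (No pre-training is needed). *Let Assumptions 1–3 hold, and let $s\ge1440/\lambda$. With high probability, for every admissible $t$ and every $k\ge1$,*

$$\mathcal L_{k,t}\le C\rho^2\min\left\{\frac m{\lambda^2k},\ \frac{m^2}{\lambda^4k^2}\right\}.$$

*In particular, this holds at $t=0$, and at all $t\ge0$ if $s\ge\sqrt m/\lambda^2$. If Algorithm 1 is forbidden to repeat a neuron, the same bound holds for $k\le\lambda\rho/(Cm\omega_bL)$.*

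*Proof.* By (3), $\tau=1440\rho/\lambda$ lies in $[\Delta,s]$. For each unit $v$, Lemma 3 provides a neuron with

$$\langle v,\Phi_{i,t}-y\rangle\ge144\rho-1\ge\rho,\qquad\|\Phi_{i,t}-y\|\le C\rho\sqrt m/\lambda.$$

Apply Lemma 1(ii) with $p$ concentrated on this neuron, and use (4). For the last claim, the count in Lemma 3 ensures that an unused neuron with these properties is available at every step. ∎

Consider the setting of (1), where $\omega_b$ is given by (2) and $N\ge C_\delta m^4/\lambda^8$ for a large constant $C_\delta$ depending only on $\delta$. Then $\rho=1$ and $s\ge C_\delta^{1/4}\sqrt m/\lambda^2$, and Assumption 3 holds for $\eta\le1/(N\|K\|)$. Theorem 1 therefore removes the second term of (1) and improves the first at every $k\ge2$.

At $t=0$ the same initialization needs only $N\ge C_\delta m^2/\lambda^4$. With $\omega_b=(mNL)^{-1/2}$, the nearly linear width of Assumption 3 suffices at $t=0$.

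The next theorem covers smaller initializations and does not require admissibility.

**Theorem 2** (The threshold). *Let Assumptions 1–3 hold. With high probability, for all $t\ge0$ and $k\ge1$,*

$$\sqrt{\mathcal L_{k,t}}\le q^t\sqrt{\mathcal L_0^{\rm dense}}+C(s+1/\lambda)\sqrt{m/k}.$$

*If (7) also holds, then with high probability*

$$\mathcal L_{k,t}\le\frac{C(s+1/\lambda)^4}{(s\kappa\lambda)^2}\cdot\frac{m^2}{k^2}\qquad\text{for all }k\ge1\text{ and }t\ge t^\star:=\frac{\log_+\big(48\rho/(s\kappa\lambda)\big)}{\log(1/q)}.$$

*Proof.* By Lemma 2(c) and (3), $V\le m\|c_t\|_N^2\le Cm(s+1/\lambda)^2$. The first claim follows from Lemmas 1(i) and 2(a).

For $t\ge t^\star$ we have $\|e_t\|\le3\rho q^t\le s\kappa\lambda/16$. Given a unit $v$, let $\varsigma_i$ be the sign of $\langle v,\Phi_{i,t}-\hat y_t\rangle$, and let $\bar\varsigma$ be the average of these signs. Then

$$p_i=\frac1N\left(1+\frac{\varsigma_i-\bar\varsigma}2\right)\in[0,2/N]$$

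defines a probability vector. The vectors $\Phi_{i,t}-\hat y_t$ sum to zero, so Lemma 4 gives

$$\sum_ip_i\langle v,\Phi_{i,t}-y\rangle=\frac1{2N}\sum_i|\langle v,\Phi_{i,t}-\hat y_t\rangle|+\langle v,e_t\rangle\ge\frac{s\kappa\lambda}{16}.$$

Also, $\sum_ip_i\|\Phi_{i,t}-y\|^2\le4V+4$. Lemma 1(ii) completes the proof. ∎

Under (2), the threshold is

$$t^\star=\frac1{4\log(1/q)}\,\log_+\frac{48^4\,m^2}{N\kappa^4\lambda^4}.$$

When $\kappa$ and $\lambda$ are of constant order, it is logarithmic in $m^2/N$ and vanishes once $N\gtrsim m^2$. A single stopping time serves every subnetwork size.

### 3.4 Fixing the Subnetwork Size in Advance

Algorithm 1 asks every intermediate subnetwork to fit the labels. If the final size $k$ is known, we can normalize by $k$ from the first step. This gives a form of matching pursuit [13] in which the random output weights supply the step sizes.

> **Algorithm 2: Selection with a Fixed Budget $k$**
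>
> Set $z_0=0$. For $j=1,\dots,k$, choose $i_j\in\arg\min_{i\in[N]}\big\|\frac1k(z_{j-1}+\Phi_i)-y\big\|$ and set $z_j=z_{j-1}+\Phi_{i_j}$.

**Theorem 3.** *Under the hypotheses of Theorem 1, with high probability, for every admissible $t$ and every $k\ge1$, Algorithm 2 returns a subnetwork with loss at most*

$$\max\left\{\exp\left(-\frac{\lambda^2k}{7200\,m}\right),\ \ C\,\omega_b^2mNL\cdot\frac{m^2}{\lambda^4k^2}\right\}.$$

*Proof.* Let $R_j=\|ky-z_j\|$, so that $R_0\le k$ and the final loss is $R_k^2/(2k^2)$. For every $\tau\in[\Delta,s]$, Lemma 3 gives

$$R_j^2\le R_{j-1}^2-\tau\lambda R_{j-1}/5+36m\tau^2.$$

Put $R_-=360m\Delta/\lambda$ and $R_+=360ms/\lambda$. There are three cases.

- If $R_{j-1}>R_+$, take $\tau=s$. Then $R_j\le R_{j-1}-s\lambda/20\le R_{j-1}-2$.
- If $R_-\le R_{j-1}\le R_+$, take $\tau=\lambda R_{j-1}/(360m)$. Then $R_j^2\le\big(1-\frac{\lambda^2}{3600m}\big)R_{j-1}^2$.
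- If $R_{j-1}\le R_-$, take $\tau=\Delta$. Convexity in $R_{j-1}$, as in Lemma 1, gives $R_j\le R_-$.

If the third case ever occurs, then $R_k\le R_-$. Otherwise the first case occurs at most $k/2$ times, and $R_k^2\le k^2e^{-\lambda^2k/(7200m)}$. Finally, $\beta\rho\le s$ and (3) give $\Delta\le1440\,\omega_b\sqrt{mNL}/\lambda$. ∎

Under (2) we have $\omega_b^2mNL=L/\sqrt N$. Any loss $\epsilon\in[L/\sqrt N,1]$ is thus reached with $O\big((m/\lambda^2)\log(2/\epsilon)\big)$ neurons. The corresponding size in [1] is $O\big((\sqrt N/\epsilon)\log(\sqrt N/\epsilon)\big)$.

## 4 Related work

Besides [1], the closest work is that of Ye et al. [2]. They prove a loss of $O\big((\min\{1,\gamma\}k)^{-2}\big)$ when the convex hull of the neurons contains a ball of radius $\gamma$ around the labels. They deduce this condition for sufficiently large $N$ from an assumption of the same kind on the infinite-width network. Their theorem leaves both the radius and the required width unspecified. Ye, Wu and Liu [3] approximate the dense network at an exponential rate by re-optimizing the weights of the selected neurons, with an exponent that depends on the network. Theorem 3 fits the labels, uses equal weights and has an explicit exponent, but it also has a floor. Malach et al. [16] relate neuron pruning at initialization to random feature models.

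Algorithm 1 is closely related to herding and the Frank–Wolfe method [7, 8]. Harks [14] bounds the accumulated error of such recursions by a constant that depends on the polytope. Harks and Prochno [15] give polynomial bounds when the vertices receive independent isotropic Gaussian perturbations. For a proportional number of i.i.d. Gaussian vertices they obtain sharp bounds, with the same two regimes as Theorem 1. Random convex hulls of i.i.d. vectors are also studied in [12, 19]. These models do not cover trained neurons, which are dependent and, given the first layer, carry only one Gaussian scalar each.

## 5 Matching lower bounds

We test the upper bounds on the following *orthonormal instance*. The inputs are the standard basis of $\mathbb R^m$, the labels are $y=(1,0,\dots,0)$, and $\sigma_+=\tanh$. The $a_{i,0}\sim\mathcal N(0,\omega_a^2I)$ are independent, with $\omega_a\ge1$. We assume $\rho=1$, $h\le\frac12$, and $C_1L\le m\le N/(C_1L^3)$ for a large absolute constant $C_1$. Probabilities now include the first layer.

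The entries of $\Psi$ are independent, symmetric and bounded by $1$. Since $\int\operatorname{sech}^2=2$, their common variance $\nu$ satisfies $1-0.8/\omega_a\le\nu\le1$. In particular $\nu\ge1/5$.

**Lemma 5.** *There is an integer $W$ with $\max\{4,m/(CL)\}\le W\le m/144$ such that the following hold with high probability.*

*(a) $\|K-\nu I\|\le C\sqrt{m/N}$ and $\kappa\ge1/C$. In particular, Assumption 3 holds.*

*(b) $\|\Psi^\top u\|\ge\frac13\sqrt m\,\|u\|$ whenever $u$ has at most $W$ nonzero entries.*

*(c) For all $t\le N$, $\|\mu_t\|_\infty\le1-(1-h)^t+4/\omega_a+C\sqrt{mL/N}$.*

The proof is in Appendix B.

**Theorem 4.** *In the orthonormal instance, the following hold with high probability.*

*(i) At every time $t$, every linear combination of at most $W$ neurons has loss at least $3/8$.*

*(ii) Take any time $t$ and any sequence of neurons $i_1,i_2,\dots$. In every block of $W$ consecutive values of $k$, at least half of the subnetworks $\{i_1,\dots,i_k\}$ have loss at least $m^2/(Ck^2\log^2N)$.*

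*(iii) At every time $t\le N$, every subnetwork, of any size, has loss at least*

$$\frac12\Big[(1-h)^t-C\big(s\sqrt L+\sqrt{mL/N}+1/\omega_a\big)\Big]_+^2.$$

*Proof.* (i) Let $z=\sum_iu_i\psi_{i,t}$, where $u$ has at most $W$ nonzero entries. Lemmas 2(a) and 5(b) give

$$\|z\|\ge\big(\sqrt m/3-\varepsilon\sqrt W\big)\|u\|\ge\sqrt m\,\|u\|/4.$$

Hence $|\langle z,y\rangle|\le\sqrt W\|u\|\le\|z\|/2$, and $\|z-y\|^2\ge\|z\|^2-\|z\|+1\ge3/4$.

(ii) We use the differencing argument known for extensible quadrature rules [17]. Let $r_k=\sum_{j\le k}(\Phi_{i_j,t}-y)$. If $0<k'-k\le W$, then $(r_{k'}-r_k)/(k'-k)$ is the residual of an average of at most $W$ neurons. By (i), $\|r_{k'}-r_k\|\ge(k'-k)/2$. Within a block, the indices with $\|r_k\|<W/16$ are therefore less than $W/4$ apart, so there are at most $W/4+1\le W/2$ of them. Every other index has loss at least $W^2/(512k^2)$.

(iii) The output of any subnetwork at $x_1$ is at most $\|c_t\|_\infty\le2s\sqrt L+\Delta+\|\mu_t\|_\infty$. Apply Lemma 5(c) and $\Delta\le C(s\sqrt L+\sqrt{m/N})$, and compare with $y_1=1$. ∎

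Part (ii) shows that no forward selection rule that produces one nested sequence can improve the rate $m^2/k^2$ by more than a factor $O(\log^2N)$, however long the network is pre-trained. Part (i) shows that the size in Theorem 3 is optimal in $m$ up to logarithmic factors. Part (iii) identifies the threshold.

**Corollary 1** (Sharp threshold). *Fix $\alpha\in[\frac43,2)$, $h\in(0,\frac12]$ and $\epsilon\in(0,1)$. Consider the orthonormal instance with $N=\lceil m^\alpha\rceil$, $\omega_a=\sqrt m$ and $\omega_b$ as in (2). Let*

$$T=\frac{(2-\alpha)\log m}{4\log\frac1{1-h}}.$$

*As $m\to\infty$, the following hold with high probability.*

- *For $t\le(1-\epsilon)T$, every subnetwork has loss at least $(\frac12-o(1))(1-h)^{2t}\ge(1-o(1))\mathcal L_t^{\rm dense}$.*
- *For $t\ge(1+\epsilon)T$, Algorithm 1 achieves $\mathcal L_{k,t}\le Cm^{3-\alpha/2}/k^2$ for every $k$.*

*Proof.* We have $s=(1+o(1))m^{-(2-\alpha)/4}=(1+o(1))(1-h)^T$. Lemma 5(a) gives $\lambda^2=1+O(m^{-1/6})$ and $\kappa\ge1/C$. Thus $q=1-h+O(m^{-1/6})$, condition (7) holds, and $t^\star=(1+o(1))T$. Theorem 2 gives the second claim.

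Since $\alpha\ge4/3$, both $\sqrt{m/N}$ and $1/\omega_a$ are $O(s)$. For $t\le(1-\epsilon)T$ we have $s\sqrt L=o((1-h)^t)$, so Theorem 4(iii) gives the lower bound. For these times, Lemma 2 gives $\|e_t\|\le(1+o(1))q^t=(1+o(1))(1-h)^t$, which yields the comparison with the dense loss. ∎

## 6 Conclusion

In the regime analyzed in [1], greedy forward selection needs no pre-training and attains a width-independent rate that is optimal up to logarithmic factors. At smaller widths pre-training can be necessary. The required time is then logarithmic in the dataset size and independent of the subnetwork size.

Our results concern training loss and networks whose first layer moves little. The lower bounds are worst-case statements, and the one for the threshold uses the averaging normalization of [1, 2]. The optimal dependence on $\lambda$ and $\kappa$, and the effect of substantial feature learning, remain open.

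## Appendix A: Proof of Lemma 2

**Two operator sums.** Since $0\preceq I-hK\preceq(1-h\lambda^2)I$, we have

$$h\sum_{n\ge0}\|(I-hK)^n\|\le\frac1{\lambda^2},\qquad h\sum_{n\ge0}\|K^{1/2}(I-hK)^n\|\le\frac5\lambda. \tag{8}$$

To see the second bound, let $x\in[\lambda^2,1/h]$ and $u=h(n+1)$. Then

$$\sqrt x\,(1-hx)^n\le e\sqrt x\,e^{-xu}\le\sqrt{e/u}\;e^{-\lambda^2u/2}.$$

The right side decreases in $u$, and its integral over $(0,\infty)$ is $\sqrt{2\pi e}/\lambda<5/\lambda$.

**Initialization.** The vector $\hat y_0$ has law $\mathcal N(0,s^2K/N)$, and $\operatorname{tr}K\le m$. Gaussian concentration gives, with high probability,

$$\|c_0\|_\infty\le2s\sqrt L,\qquad\|c_0\|_N\le2s,\qquad\|\hat y_0\|\le2\omega_b\sqrt{mNL}.$$

Let $Z_i=h\sum_{n\ge0}|\psi_i^\top(I-hK)^n\hat y_0|$. This is a sum of absolute values of centered Gaussians. By (8), their standard deviations sum to at most $\Sigma=5s\chi$. Jensen's inequality gives $\mathbb E\exp(Z_i^2/(4\Sigma^2))\le\sqrt2$, with no independence needed. By Markov's inequality and a union bound over $i$, with high probability

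$$\sup_t\|\Psi G_t\hat y_0\|_\infty\le\max_iZ_i\le15s\chi\sqrt L. \tag{9}$$

We work on these events from now on.

**Part (a).** The GD updates are

$$c_{i,t+1}=c_{i,t}-h\langle\psi_{i,t},e_t\rangle,\qquad a_{i,t+1}=a_{i,t}-\frac{h\,c_{i,t}}{N^2}\sum_je_{t,j}\,\sigma_+'(a_{i,t}^\top x_j)\,x_j.$$

The map from $a_i$ to its feature vector is $\delta\sqrt m$-Lipschitz, so

$$\|\psi_{i,t+1}-\psi_{i,t}\|\le h\delta^2mN^{-2}|c_{i,t}|\,\|e_t\|. \tag{10}$$

Suppose that $\|e_n\|\le q^n\|e_0\|$ for all $n\le t$. Then $h\sum_{n\le t}\|e_n\|\le S$. For $n\le t+1$ it follows that

$$\|c_n\|_\infty\le2s\sqrt L+\sqrt m\,S\le3\rho\sqrt N.$$

Summing (10) gives $\|\psi_{i,n}-\psi_i\|\le3\delta^2m\rho SN^{-3/2}=\varepsilon$ for $n\le t+1$. Hence $K_t=\frac1N\sum_i\psi_{i,t}\psi_{i,t}^\top$ satisfies $\|K_t-K\|\le2\sqrt m\,\varepsilon\le\beta\lambda^2$. Now use the exact identity

$$e_{t+1}=(I-hK_t)e_t+\frac1N\sum_ic_{i,t+1}(\psi_{i,t+1}-\psi_{i,t}).$$

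By (10), the last term has norm at most $9h\delta^2\rho^2(m/N)\|e_t\|\le9h\beta\lambda^2\|e_t\|$. Therefore $\|e_{t+1}\|\le q\|e_t\|$, which closes the induction.

**Part (b).** Take $w_t=-h\sum_{n<t}e_n$ and $u_{t,i}=-h\sum_{n<t}\langle\psi_{i,n}-\psi_i,e_n\rangle$. The bounds follow from (a).

**Part (c).** Let $Y=\sup_t\|c_t\|_N$, which is finite by the proof of (a). By (b), $e_t=e_0+Kw_t+\xi_t$, where

$$\xi_t=\frac1N\Psi^\top u_t+\frac1N\sum_ic_{i,t}(\psi_{i,t}-\psi_i).$$

Solving the recursion $w_{t+1}=w_t-he_t$ gives

$$w_t=G_ty-G_t\hat y_0-h\sum_{n<t}(I-hK)^{t-1-n}\xi_n.$$

For any matrix $M$ we have $\|M\Psi^\top u/N\|\le\|MK^{1/2}\|\,\|u\|_N$. By (8), the last term in $w_t$ thus has norm at most $5\varepsilon S/\lambda+\varepsilon Y/\lambda^2$. Together with (b) and (9), this yields

$$\begin{aligned}\|c_t-c_0-\mu_t\|_\infty&\le15s\chi\sqrt L+\sqrt m\left(\frac{5\varepsilon S}\lambda+\frac{\varepsilon Y}{\lambda^2}\right)+\varepsilon S\\&\le15s\chi\sqrt L+648\beta\rho\chi+18\beta\chi\lambda Y.\end{aligned} \tag{11}$$

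Since $\|c_0\|_N\le2s$ and $\|\mu_t\|_N\le1/\lambda$, (11) implies $Y\le3s+2\rho/\lambda+Y/2$. Hence $Y\le6s+4\rho/\lambda$. Substituting this into (11) gives the bound $\Delta$. ∎

## Appendix B: Proof of Lemma 5

We use the following result [18, Theorem 4.6.1]. Let an $n\times n'$ matrix have independent, centered, isotropic rows with sub-Gaussian norm at most $B$. With probability at least $1-2e^{-x^2}$, all its singular values lie within $CB^2(\sqrt{n'}+x)$ of $\sqrt n$. This applies with $B\le C$ to $\Psi/\sqrt\nu$, to its submatrices, and to their transposes.

**Part (a).** Taking $x=\sqrt m$ gives the bound on $K$. For large $C_1$ it follows that $I/6\preceq K\preceq2I$, so Assumption 3 holds with $\delta=1$.

For a unit $v$, the variable $\langle v,\psi_i\rangle$ has second moment $\nu$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb EA(v)\ge\nu^{3/2}/\sqrt3$. By symmetrization and the contraction inequality,

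$$\mathbb E\sup_{\|v\|=1}|A(v)-\mathbb EA(v)|\le4\sqrt{m/N}.$$

Changing one row of $\Psi$ changes this supremum by at most $\sqrt m/N$. By the bounded differences inequality, the supremum is at most $5\sqrt{mL/N}$ with high probability. Hence $\kappa\ge1/C$.

**Part (b).** Let $W=\lfloor m/(C'L)\rfloor$ for a large absolute constant $C'$, and take $C_1\ge4C'$. For each set of $W$ neurons, apply the cited result with $x=\sqrt{2WL}$ to the $m\times W$ matrix whose columns are their vectors $\psi_i/\sqrt\nu$. The unnormalized matrix then has smallest singular value at least $\sqrt\nu(\sqrt m-C\sqrt{WL})\ge\sqrt m/3$, except with probability $2N^{-2W}$. A union bound over at most $N^W$ sets completes the proof.

**Part (c).** We use a leave-one-out argument. Fix $i$ and let $K'=K-\psi_i\psi_i^\top/N$, which is independent of $\psi_i$. The event in (a) implies $\|K'-\nu I\|\le C\sqrt{m/N}$, a condition that involves only the other rows. Define

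$$p_t=G_ty,\qquad p_t'=h\sum_{n<t}(I-hK')^ny,\qquad \pi_t=\frac{1-(1-h\nu)^t}\nu\le5.$$

These satisfy

$$p'_{t+1}-\pi_{t+1}y=(I-hK')(p_t'-\pi_ty)-h\pi_t(K'-\nu I)y,$$

so under that condition $\|p'_t-\pi_ty\|\le C\sqrt{m/N}$. Condition on the other rows and apply Hoeffding's inequality to $\langle\psi_i,p_t'-\pi_ty\rangle$. After a union bound over $i$ and $t\le N$, with high probability

$$|\langle\psi_i,p_t'\rangle|\le\pi_t+C\sqrt{mL/N}\le C.$$

Next,

$$p_{t+1}-p'_{t+1}=(I-hK)(p_t-p_t')-\frac hN\psi_i\langle\psi_i,p_t'\rangle,$$

so $\|p_t-p_t'\|\le C\sqrt m/N$ for $t\le N$. It follows that $|\mu_{t,i}|=|\langle\psi_i,p_t\rangle|\le\pi_t+C\sqrt{mL/N}$. Finally,

$$\pi_t\le\frac{1-(1-h)^t}\nu\le1-(1-h)^t+\frac{1-\nu}\nu\le1-(1-h)^t+\frac4{\omega_a}.\qquad∎$$
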